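\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\bF}{\mathbf F}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{From $L^2$ well-posedness to $L^p$ estimates and classical solutions for fully coupled FBSDEs with regular coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Lipschitz fully coupled FBSDEs that are well posed in $L^2$ with respect to initial values and inhomogeneous terms. We assume that the derivatives of the coefficients are uniformly continuous in the state and in the Brownian path. We also assume either that the equation is linear, or that at $z=0$ the diffusion is bounded and the coefficients have a bounded modulus of continuity in the path. We prove that $L^p$ estimates then hold for every $p>2$, in all dimensions and on any finite horizon, however strongly the diffusion depends on $Z$. Suppose moreover that the coefficients are deterministic, continuous in time and smooth with bounded derivatives, with diffusion bounded at $z=0$. Then the decoupling field is smooth in space and solves the associated quasilinear parabolic system classically, with no ellipticity assumption. Three examples show that the $L^p$ estimates can fail without continuity in the path, without differentiability, and without the bound on the diffusion.
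\end{abstract}

\section{Introduction}

Pardoux and Peng \cite{PP} showed that a decoupled forward-backward SDE (FBSDE) with smooth coefficients gives a classical solution of a possibly degenerate parabolic system. For fully coupled equations, the Four Step Scheme of Ma, Protter and Yong \cite{MPY} goes in the opposite direction; see also Delarue \cite{De}. It relies on uniform ellipticity and, for systems, on a diffusion $\sigma$ that does not depend on $Z$. Three probabilistic methods avoid these restrictions: contraction \cite{An,PT}, continuation \cite{HP,PW,Y97} and decoupling fields \cite{MWZZ,FI}. They produce square integrable solutions and a Lipschitz decoupling field.

Higher moments are needed for the maximum principle \cite{HJX}, for stochastic flows and for second derivatives of the decoupling field. Yong \cite{Y20} proved $L^p$ estimates on short intervals when the Lipschitz constant $L_\sigma$ of $\sigma$ in $z$ is small, and asked whether an $L^2$-solution is an $L^p$-solution for some $p>2$. Meng and Yang \cite{MY} observed that conditional $L^2$ estimates allow the short intervals to be joined, still for small $L_\sigma$. Related results are in \cite{LW,XY1,HL}. Xie and Yu \cite{XY2} removed the smallness for monotone linear equations with deterministic matrices.

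When $\sigma$ depends on $Z$, the parabolic system is coupled to an algebraic equation. Wu and Yu \cite{WY} studied its viscosity solutions. Wu, Xie and Yu \cite{WXY} obtained classical solutions for a class of monotone equations for which $L^4$ estimates are available. In general there are two obstacles. The higher moments may be infinite. Also, the second variational equation contains $\sigma_{zz}(\nabla Z,\nabla Z)$, which no moment of $\int|\nabla Z|^2\dd s$ controls in $L^2$.

We overcome both obstacles with one estimate: for regular coefficients, the energy of $\nabla Z$ cannot concentrate on short time intervals. Our starting point is $L^2$ well-posedness in the form (H2.2) below. It includes inhomogeneous terms, and so is stronger than the hypothesis of \cite{MY}. The results are the following.

i). Under the regularity assumption (H2.3) and the structural assumption (H2.4), $L^2$ well-posedness implies $L^p$ estimates for all $p>2$, with no restriction on $L_\sigma$ (Theorem \ref{t:Lp}). The forward solutions form a flow of homeomorphisms.

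ii). For smooth deterministic coefficients with bounded derivatives, continuous in time and with $\sigma$ bounded at $z=0$, $L^2$ well-posedness implies global classical solvability of the parabolic system (Theorem \ref{t:smooth}). The diffusion may be degenerate and nonlinear in $Z$.

iii). In the linear quadratic problem of \cite{MY}, the smallness of the control coefficient in the diffusion can be dropped if the matrices are uniformly continuous in the path. A class of degenerate convex control problems has value functions that are $C^\infty$ in space.

iv). Examples \ref{e:1}, \ref{e:2} and \ref{e:3} show that continuity in the path, differentiability and the bound on $\sigma$ cannot be omitted from i).

The proof uses the resampling of Brownian increments developed by Geiss and Ylinen \cite{GY}. Zhou \cite{Zh} applied it to FBSDEs with $\sigma$ affine in $z$, under Yong's smallness condition. We also borrow the spectral description of noise stability \cite{BKS}, Ekeland's proof of the inverse function theorem \cite{Ek}, good-$\lambda$ inequalities \cite{Bu} and the characteristic BSDE of \cite{MWZZ}. The new step is to show that inverting a well-posed FBSDE preserves insensitivity to resampling, with no contraction available.

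Section \ref{s:2} proves the $L^p$ estimates, and Section \ref{s:3} applies them to optimal control. Section \ref{s:4} treats classical solutions. Section \ref{s:5} contains an extension and two of the examples, and Section \ref{s:6} concludes.

\section{Main results}\label{s:2}

Let $B$ be the canonical $d$-dimensional Brownian motion on the Wiener space $\Omega\subset C([0,T];\R^d)$. Let $(\F_t)$ be its augmented filtration, and write $E_t=E[\,\cdot\mid\F_t]$. For $\Theta=(X,Y,Z)$ with values in $\R^n\times\R^m\times\R^{m\times d}$, consider on $[t,T]$
\begin{equation}\label{fb}
\left\{\begin{aligned}
\mathrm dX_s&=[b(s,\Theta_s)+e^b_s]\dd s+[\sigma(s,\Theta_s)+e^\sigma_s]\dd B_s,& X_t&=\xi,\\
\mathrm dY_s&=-[f(s,\Theta_s)+e^f_s]\dd s+Z_s\dd B_s,& Y_T&=\Phi(X_T)+e^\Phi .
\end{aligned}\right.
\end{equation}
Put $\A=(b,\sigma,f)$ and $\theta=(x,y,z)$. The letter $D$ denotes differentiation in $\theta$ or $x$.

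An \emph{element} is a pair $k=(k_\cdot;k')$ formed by a progressive process on $[t,T]$ and an $\F_T$-measurable variable, both square integrable. We regard it as a function on the disjoint union of $[t,T]\times\Omega$ and $\Omega$. The inhomogeneous term $e=(e^b,e^\sigma,e^f;e^\Phi)$ is an element. Set
\begin{gather*}
\langle k\rangle=\int_t^T|k_s|^2\dd s+|k'|^2,\qquad \|k\|_p^p=E\langle k\rangle^{p/2},\qquad \|k\|=\|k\|_2,\\
\|\Theta\|_{\mathcal S^p}^p=E\Big[\sup_s|X_s|^p+\sup_s|Y_s|^p+\Big(\int_t^T|Z_s|^2\dd s\Big)^{p/2}\Big].
\end{gather*}
A \emph{modulus} is a bounded, continuous, nondecreasing function $\varpi$ with $\varpi(0)=0$. Paths carry the supremum norm. We use the following assumptions.

\begin{description}
\item[(H2.1)] $\A$ is Borel and nonanticipative, and $\Phi$ is Borel. Both are $K$-Lipschitz in $\theta$, and $|\A(t,\omega,0)|+|\Phi(\omega,0)|\le L$.
\item[(H2.2)] For all $t$, $\xi\in L^2(\F_t)$ and $e$, equation \eqref{fb} has a unique solution $\Theta^{t,\xi,e}\in\mathcal S^2$. With $C_1$ independent of $t$,
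\begin{equation}\label{L2}
\|\Theta^{t,\xi,e}-\Theta^{t,\xi',e'}\|_{\mathcal S^2}\le C_1\big(\|\xi-\xi'\|_{L^2}+\|e-e'\|\big).
\end{equation}
\item[(H2.3)] $D\A(t,\cdot,\cdot)$ and $D\Phi$ exist and have a modulus of continuity $\varpi$ in $(\omega,\theta)$, independent of $t$.
\item[(H2.4)] One of the following holds.

(a) $|\sigma(t,\omega,x,y,0)|\le L$, and $\A(t,\cdot,x,y,0)$ and $\Phi(\cdot,x)$ have modulus $\varpi$ in $\omega$, for all $t,x,y$.

(b) $\A$ and $\Phi$ are linear in $\theta$.
\end{description}
No continuity in time is assumed. In case (a), $b,f,\Phi$ may grow linearly, and $\sigma$ may grow linearly in $z$. We write $\Theta^{t,\xi}=\Theta^{t,\xi,0}$.

Assumption (H2.2) is what the method of continuation proves, for instance under the monotonicity condition of \cite{HP}; see \cite{Y97}. It also follows from the contraction argument, in the following known form (\cite[Theorem 2.3]{Y20} with $p=2$; see \cite[Lemmas 4.3 and 4.4]{Zh}).

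\begin{lemma}\label{l:short}
Assume (H2.1), and let $L_\Phi$ be a Lipschitz constant of $\Phi$. If $L_\sigma L_\Phi<1$, then (H2.2) holds on intervals of length at most $\delta_0(K,L_\sigma,L_\Phi)>0$.
\end{lemma}

We write \eqref{fb} as an equation in a Hilbert space. For an element $h=(\beta,\gamma,\phi;\eta)$, let $Sh=(X,Y,Z;X_T)$, where
\begin{equation}\label{S}
\mathrm dX=\beta\dd s+\gamma\dd B,\quad X_t=0,\qquad \mathrm dY=-\phi\dd s+Z\dd B,\quad Y_T=\eta .
\end{equation}
The operator $S$ is bounded and linear. Put $N(\Theta;\chi)=(\A(\cdot,\Theta);\Phi(\chi))$ and $\hat\xi=(\xi,0,0;\xi)$. Then \eqref{fb} reads
\[
\bF^{\xi}(h):=h-N(\hat\xi+Sh)=e .
\]
Call a map \emph{$c$-invertible} if it is bijective with a $c$-Lipschitz inverse. The map $\bF^\xi(h)$ is Lipschitz in $\xi$, uniformly in $h$. Hence (H2.2) says exactly that all the maps $\bF^\xi$ are $c$-invertible for one constant $c$.

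For $\bar\omega\in\Omega$ let $(\bar\omega\otimes_t\omega)_s=\bar\omega_{s\wedge t}+\omega_{s\vee t}-\omega_t$. The equation \emph{frozen at $(t,\bar\omega)$} is the equation on $[0,T]$ with coefficients
\[
1_{\{s\ge t\}}\A(s,\bar\omega\otimes_t\omega,\theta),\qquad \Phi(\bar\omega\otimes_t\omega,x).
\]

\begin{lemma}\label{l:frozen}
Assume (H2.1) and (H2.2). There is $c$ such that, for each $t$, almost every $\bar\omega$ and all $x$, the map $\bF^x$ of the frozen equation is $c$-invertible. Conditionally on $\F_t$, the process $\Theta^{t,\xi}$ solves the frozen equation with initial value $\xi(\bar\omega)$. Estimate \eqref{L2} also holds conditionally on $\F_t$, with a possibly larger constant.
\end{lemma}

\begin{proof}
The space of elements on $[t,T]$ is $L^2(\F_t;\mathcal H)$, where $\mathcal H$ consists of the elements depending only on the increments of $B$ after $t$. The map $\bF^\xi$ acts fibre by fibre. So the inequality $\|h-h'\|\le c\|\bF^\xi h-\bF^\xi h'\|$ can be restricted to any set in $\F_t$.

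Take $x$ rational, and take $h,h',e$ in a countable dense subset of $\mathcal H$. We find that almost every fibre map satisfies this inequality and has dense range. It is therefore $c$-invertible. Lipschitz dependence on $x$ extends this to all $x$.

Finally, the frozen equation gives $h=e$ on $[0,t)$. This determines $X_t$, and on $[t,T]$ the equation is then solved fibrewise. Only the constant changes.
\end{proof}

\begin{lemma}\label{l:lin}
Assume (H2.1) and (H2.3), and let $\bF^x$ be $c$-invertible for all $x\in\R^n$. Let $M$ denote multiplication by $(D\A;D\Phi)$ evaluated at $\hat x+Sh$.

(i) For every $h$, the operator $\mathrm{Id}-MS$ is $c$-invertible.

(ii) The solution $h(x)$ of $\bF^x(h)=0$ is $C^1$ in $x$. In the direction $v$, its derivative and that of $(\Theta;X_T)$ are
\begin{equation}\label{dot}
\dot h=(\mathrm{Id}-MS)^{-1}M\hat v,\qquad (\dot\Theta;\dot X_T)=\hat v+S\dot h .
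\end{equation}
\end{lemma}

\begin{proof}
(i) By dominated convergence, $\mathrm{Id}-MS$ is the G\^ateaux derivative of $\bF^x$ at $h$. It is therefore bounded below by $1/c$. Given $e$, define $g_\lambda$ by $\bF^x(h+\lambda g_\lambda)=\bF^x(h)+\lambda e$. Then $\|g_\lambda\|\le c\|e\|$ and $g_\lambda-M_\lambda Sg_\lambda=e$, where the averaged derivatives $M_\lambda$ converge to $M$ boundedly in measure as $\lambda\to0$. Thus $M_\lambda^*\to M^*$ strongly, and any weak limit point $g$ satisfies $g-MSg=e$.

(ii) We have $\bF^{x+\lambda v}(h+\lambda\dot h)=o(\lambda)$, which gives \eqref{dot}. If $x_j\to x$, then $M_j\to M$ in measure, and
\begin{equation}\label{cont}
\|\dot h_j-\dot h\|\le c\|(M_j-M)(\hat v+S\dot h)\|\to0 .
\end{equation}
So the derivative is continuous.
\end{proof}

\subsection{$L^p$ estimates}

We begin with the mechanism that has to be excluded.

\begin{example}\label{e:1}
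Let $n=m=d=T=1$ and $W_t=B_t/\sqrt{1-t}$. In the time $r=-\log(1-t)$ we have $\mathrm dW=\frac12W\dd r+\mathrm d\beta$, where $\beta$ is a Brownian motion. Fix an odd $g_0\in C_c^\infty$ with $g_0(w)=-w$ on $[-\frac12,\frac12]$. For small $\varepsilon>0$, put $g=\varepsilon g_0$ and $G(w)=\int_0^wg$. Let $F$ be odd, with $F'$ proportional to $e^{-w^2/2-2G}$ and $F(\infty)=1$. Then
\[
\kappa=g/(F'+gF)\in C_c^\infty,\qquad \|\kappa\|_{C^1}=O(\varepsilon).
\]
Let $\mathsf X$ be the stochastic exponential of $\int g(W)\dd\beta$, and let $\mathsf Y=\mathsf XF(W)$. By It\^o's formula, $\mathrm d\mathsf Y=\mathsf X\,(F'+gF)(W)\dd\beta$. Hence, in the original time,
\[
\mathrm d\mathsf X=\kappa(W)\mathsf Z\dd B,\qquad \mathrm d\mathsf Y=\mathsf Z\dd B,\qquad \mathsf X_0=1,\qquad \mathsf Y_1=\operatorname{sgn}(B_1)\mathsf X_1 .
\]
This solution is in $\mathcal S^2$, because at localizing stopping times
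\[
E\int_0^\tau\mathsf Z^2\dd s=E\mathsf Y_\tau^2\le E\mathsf X_\tau^2\le1+\|\kappa\|_\infty^2E\int_0^\tau\mathsf Z^2\dd s .
\]
Assumption (H2.2) holds. Indeed, when $b=f=0$ and $\sigma$ does not depend on $(x,y)$, the Picard map on $Z$ has Lipschitz constant at most $L_\sigma L_\Phi$.

On the other hand,
\[
\log\mathsf X=G(W)-\frac12\int\big(Wg(W)+g'(W)+g(W)^2\big)\dd r .
\]
So $\log\mathsf X\ge\varepsilon r/2-C$ as long as $|W|$ has stayed below $\frac12$. By the Markov property, this event has probability at least $e^{-C(1+r)}$. Therefore $E\sup\mathsf X^p=\infty$ for large $p$.
\end{example}

Here arbitrarily short pieces of the noise can decide the value of the coefficients. Assumptions (H2.3) and (H2.4) rule this out.

\begin{theorem}\label{t:Lp}
Assume (H2.1)--(H2.4). For every $p>2$ there is $C_p$ such that, for all $t$, all $\xi,\xi'\in L^p(\F_t)$, all $e$ and all $x\ne x'$,
\begin{align}
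\|\Theta^{t,\xi',e}-\Theta^{t,\xi}\|_{\mathcal S^p}&\le C_p\big(\|\xi'-\xi\|_{L^p}+\|e\|_p\big),\label{Lp1}\\
\|\Theta^{t,\xi,e}\|_{\mathcal S^p}&\le C_p\big(1+\|\xi\|_{L^p}+\|e\|_p\big),\label{Lp2}\\
E\sup_s|X^{t,x}_s-X^{t,x'}_s|^{-p}&\le C_p|x-x'|^{-p}.\label{Lp3}
\end{align}
\end{theorem}

We need two lemmas. Let $B'$ be an independent copy of $B$. For a Borel set $I\subset[0,T]$, define the Brownian motion
\[
B^I=\int1_{I^c}\dd B+\int1_I\dd B' .
\]
For an element $k$ on $[0,T]$, put $k^I=k(B^I)$ and
\[
\rho_I(k)=\|k-k^I\|+\Big(E\int_I|k_s|^2\dd s\Big)^{1/2}.
\]
Call a bounded family $(k_i)$ of elements \emph{diffuse} if
\[
\rho(\delta):=\sup_i\sup_{|I|\le\delta}\rho_I(k_i)\longrightarrow0\qquad(\delta\to0).
\]
Each $\rho_I$ is a seminorm bounded by $3\|\cdot\|$. So, for a fixed index set, the diffuse families form a Banach space $\mathcal D$ under the norm $\sup_i\|k_i\|$.

\begin{lemma}\label{l:diffuse}
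Let $(k_i)$ and $(g_i)$ be diffuse families of the appropriate dimensions.

(i) The functions $|k_i|^2$ are uniformly integrable.

(ii) The families $(Sk_i)$ and $(S^*k_i)$ are diffuse.

(iii) Let $(\A_i,\Phi_i)$ satisfy (H2.1) and (H2.3) with common constants and modulus. Suppose that $\A_i(s,\cdot,0)$ and $\Phi_i(\cdot,0)$ have a common modulus in $\omega$. Let $M_i$ be multiplication by the derivative at $k_i$. Then $(N_i(k_i))$, $(M_ig_i)$ and $(M_i^*g_i)$ are diffuse, and
\begin{equation}\label{gat}
\sup_i\|N_i(k_i+\lambda g_i)-N_i(k_i)-\lambda M_ig_i\|=o(\lambda)\qquad(\lambda\downarrow0).
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $k=k_i$, and let $k^{(j)}$ be its projection on the $j$th Wiener chaos. The squared kernels of $k^{(j)}$ define an absolutely continuous measure $\mu_j$ on $[0,T]^j$ of mass $\|k^{(j)}\|^2$, and
\[
\|k-k^I\|^2=2\sum_{j\ge1}\mu_j\{\text{some coordinate lies in }I\}.
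\]
Divide $[0,T]$ into $ql$ equal cells, and let $I$ be the union of $l$ of them, chosen uniformly at random. Average over $I$ and let $l\to\infty$. This gives
\[
2\sum_j\big(1-(1-1/q)^j\big)\|k^{(j)}\|^2\le\rho(T/q)^2,
\]
and hence $\sum_{j>q}\|k^{(j)}\|^2\le\rho(T/q)^2$.

The set $J=\{s:E|k_s|^2>q\|k\|^2/T\}$ has measure at most $T/q$. Take $\sum_{j\le q}k^{(j)}$ and set its process part equal to zero on $J$. The result is within $2\rho(T/q)$ of $k$. By hypercontractivity, it is bounded in $L^4$ uniformly in $i$. Since $q$ is arbitrary, (i) follows.

(ii) In the notation of \eqref{S},
\[
X-X^I=\int(\beta-\beta^I)\dd s+\int1_{I^c}(\gamma-\gamma^I)\dd B+\int1_I\gamma\dd B-\int1_I\gamma^I\dd B' .
\]
In the filtration of $(B,B')$, the process $Y-Y^I$ solves a BSDE with data $\eta-\eta^I$ and $\phi-\phi^I$. Its integrands are $1_{I^c}(Z-Z^I)+1_IZ$ and $-1_IZ^I$. The usual $L^2$ estimates therefore give
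\[
\rho_I(Sh)\le C\big(\rho_I(h)+|I|^{1/2}\|h\|\big).
\]
By It\^o's formula, $S^*(a_1,a_2,a_3;\chi)=(\tilde Y,\tilde Z,\tilde X;\tilde X_T)$, where
\[
\tilde X=\int a_2\dd s+\int a_3\dd B,\qquad \mathrm d\tilde Y=-a_1\dd s+\tilde Z\dd B,\quad\tilde Y_T=\chi .
\]
So $S^*$ obeys the same bound.

(iii) Put $\Delta=\sup_s|B_s-B^I_s|$, so that $E\Delta^2\le8d|I|$. With a common modulus $\varpi$, we have pointwise
\begin{align*}
|N_i(k_i)-N_i(k_i)^I|&\le K|k_i-k_i^I|+\varpi(\Delta)(1+|k_i|),\\
|M_ig_i-(M_ig_i)^I|&\le K|g_i-g_i^I|+\varpi(\Delta+|k_i-k_i^I|)\,|g_i| .
\end{align*}
The second bound also holds for $M_i^*$. The factors $\varpi(\cdot)$ are bounded, and they tend to zero in measure as $|I|\to0$, uniformly in $i$ and $I$. By (i), the right sides tend to zero in $L^2$ uniformly. The integrals over $I$ are controlled by linear growth. Finally, the remainder in \eqref{gat} is at most $\lambda\varpi(\lambda|g_i|)|g_i|$, and (i) applies again.
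\end{proof}

The next lemma is the central estimate of the paper.

\begin{lemma}\label{l:key}
Assume (H2.1)--(H2.4). There is a function $\varepsilon(\delta)$, tending to zero with $\delta$, such that for all $t$ and $\xi,\xi'\in L^2(\F_t)$,
\begin{equation}\label{key}
E_t\int_t^{(t+\delta)\wedge T}|\Theta^{t,\xi}_s-\Theta_s^{t,\xi'}|^2\dd s\le\varepsilon(\delta)|\xi-\xi'|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a deterministic centre.} Assume (H2.4)(a). Let $b^0,f^0,\Phi^0$ be the coefficients evaluated at the zero path, and fix $x$. For $r\in[0,T]$ and $y\in\R^m$, solve on $[r,T]$
\[
\bar x'=b^0(s,\bar\theta),\qquad\bar y'=-f^0(s,\bar\theta),\qquad\bar\theta=(\bar x,\bar y,0),\qquad(\bar x_r,\bar y_r)=(x,y).
\]
Put $\mu(r,y)=\bar y_T-\Phi^0(\bar x_T)$. The triple $\bar\theta$ solves \eqref{fb} with $e^b$, $e^\sigma$, $e^f$ and $e^\Phi-\mu(r,y)$ bounded by a fixed constant. By \eqref{L2},
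\[
|y|\le C\big(1+|\mu(r,y)-\mu(r,0)|\big).
\]
Thus $\mu$ is a proper homotopy, and $\mu(T,y)=y-\Phi^0(x)$. By Brouwer degree, $\mu(t,\cdot)$ has a zero for every $t$. Choose one, let $\bar\theta$ be the corresponding trajectory, and extend it as a constant to $[0,t]$.

\emph{Step 2: the family of all centred problems.} Let $i=(t,\bar\omega,x,v)$ range over all $t$, all $\bar\omega$ allowed by Lemma \ref{l:frozen}, all $x$, and all unit vectors $v$. Define
\begin{align*}
\A_i(s,\omega,\theta)&=1_{\{s\ge t\}}\big[\A(s,\bar\omega\otimes_t\omega,\bar\theta_s+\theta)-(b^0,0,f^0)(s,\bar\theta_s)\big],\\
\Phi_i(\omega,x')&=\Phi(\bar\omega\otimes_t\omega,\bar x_T+x')-\bar y_T .
\end{align*}
With initial value $0$, this is the frozen equation started at $x$ and translated by $\bar\theta$. In case (b) we take $\bar\theta=0$; nothing is lost, since $\dot\Theta$ does not depend on $x$. In both cases the coefficients satisfy the hypotheses of Lemma \ref{l:diffuse}(iii). The maps $\bF_i=\mathrm{Id}-N_i\circ S$ are $c$-invertible, and together they define a Lipschitz map of $\mathcal D$ into itself.

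\emph{Step 3: the linearized inverses preserve $\mathcal D$.} Let $(h_i)\in\mathcal D$ and put $\mathcal L_i=\mathrm{Id}-M_iS$, with $M_i$ evaluated at $Sh_i$. By Lemma \ref{l:lin}, we have $c^{-2}\le\mathcal L_i\mathcal L_i^*\le a$ for a constant $a$. Hence
\[
\mathcal L_i^{-1}=a^{-1}\mathcal L_i^*\sum_{j\ge0}\big(\mathrm{Id}-a^{-1}\mathcal L_i\mathcal L_i^*\big)^j ,
\]
with convergence in operator norm, uniformly in $i$. Each partial sum preserves $\mathcal D$ by Lemma \ref{l:diffuse}. Since $\mathcal D$ is closed, $(\mathcal L_i^{-1})$ preserves $\mathcal D$.

\emph{Step 4: the solutions lie in $\mathcal D$.} Apply Ekeland's variational principle to $\Psi(h)=\sup_i\|\bF_i(h_i)\|$ on $\mathcal D$. It gives $h\in\mathcal D$ such that
\[
\Psi(h')\ge\Psi(h)-\frac1{2c}\|h'-h\|_{\mathcal D}\qquad\text{for all }h'\in\mathcal D .
\]
By Step 3, the family $g_i=-\mathcal L_i^{-1}\bF_i(h_i)$ is in $\mathcal D$, and its norm is at most $c\Psi(h)$. Take $h'=h+\lambda g$ and use \eqref{gat}:
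\[
(1-\lambda)\Psi(h)+o(\lambda)\ge(1-\lambda/2)\Psi(h).
\]
Thus $\Psi(h)=0$. By uniqueness, $h_i$ is the solution of problem $i$.

Now \eqref{dot}, Step 3 and Lemma \ref{l:diffuse} show that the derivatives $\dot\Theta_i$ form a diffuse family. In particular, $E\int_I|\dot\Theta_i|^2\dd s\le\varepsilon(\delta)$ for all $i$ and $|I|\le\delta$, where $\varepsilon(\delta)\to0$. Integrating the derivative along the segment from $\xi(\bar\omega)$ to $\xi'(\bar\omega)$ proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Lp}]
Write $X=X^{t,\xi}$, $X'=X^{t,\xi',e}$, $R=|X'-X|$ and $\mathsf m_r=E_r\langle e\rangle$. Extend these processes as constants after $T$. On $[r,T]$,
\[
X'-X=(X'-X^{r,X'_r})+(X^{r,X_r'}-X^{r,X_r}).
\]
Apply the conditional form of \eqref{L2} to the first term. Apply \eqref{key} and Doob's inequality to the increments of the second. For $a=2^{-p-3}$ and a sufficiently small $\delta$, we get
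\begin{equation}\label{osc}
E_r\sup_{r\le s\le r+\delta}|R_s-R_r|^2\le aR_r^2+C\mathsf m_r .
\end{equation}
This extends to stopping times with finitely many values. Approximation from above then extends it to all stopping times.

Fix $r$ and put
\[
V=\sup_{r\le s\le r+\delta}R_s,\qquad G=R_r\vee\big(C\sup_s\mathsf m_s/a\big)^{1/2}.
\]
Let $\tau$ be the first time after $r$ at which $R\ge\lambda$. On the $\F_\tau$-measurable event $\{R_r\le\lambda,\ \tau\le r+\delta,\ C\mathsf m_\tau\le a\lambda^2\}$ we have $R_\tau=\lambda$. So \eqref{osc} and Chebyshev's inequality give
\begin{equation}\label{gl}
P(V>2\lambda)\le4aP(V\ge\lambda)+P(G>\lambda).
\end{equation}
Integrating against $p\lambda^{p-1}\dd\lambda$ over $(0,l)$ yields $(2^{-p}-4a)E(V\wedge l)^p\le EG^p$. Let $l\to\infty$ and use Doob's inequality in $L^{p/2}$. We obtain
\[
EV^p\le C\big(ER_r^p+\|e\|_p^p\big).
\]
Finitely many intervals cover $[t,T]$, so \eqref{Lp1} holds for the forward component. The $L^p$ estimate for Lipschitz BSDEs \cite{EPQ} then gives it for $Y$ and $Z$.

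The zero triple solves \eqref{fb} with a bounded $e$. Hence two applications of \eqref{Lp1} give \eqref{Lp2}.

For \eqref{Lp3}, take $e=0$ and stop when $R\le1/\lambda$. Then \eqref{osc} gives \eqref{gl} with $V=\sup_{[r,r+\delta]}1/R$ and $G=1/R_r$. The same integration finishes the proof.
\end{proof}

\begin{corollary}
Assume (H2.1)--(H2.4) and fix $t$. Then $X^{t,x}_s$ has a version that is continuous in $(s,x)$. Almost surely, $x\mapsto X_s^{t,x}$ is a homeomorphism of $\R^n$ for every $s$.
\end{corollary}

\begin{proof}
We follow Kunita \cite{Ku}. By \eqref{Lp1}--\eqref{Lp3}, Kolmogorov's criterion applies to the $C([t,T])$-valued fields $X^{t,x}$ and, off the diagonal, $|X^{t,x}-X^{t,x'}|^{-1}$. It also applies near the origin to $(1+|X^{t,x/|x|^2}|)^{-1}$, because
\[
(1+|X^{t,x}|)^{-1}\le(1+|X^{t,0}|)\,|X^{t,x}-X^{t,0}|^{-1}.
\]
So the maps extend to continuous injections of the sphere $\R^n\cup\{\infty\}$ that fix $\infty$. They are homotopic to the identity, hence onto.
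\end{proof}

\section{Linear quadratic and convex optimal control}\label{s:3}

Consider the controlled system and cost
\begin{gather*}
\mathrm dX=(AX+G\alpha+e^b)\dd s+\sum_{l=1}^d(C_lX+D_l\alpha+e^{\sigma,l})\dd B^l,\qquad X_t=\xi,\\
J(\alpha)=E\Big[\int_t^T\big(\ell(s,X)+e^f\cdot X+r(s,\alpha)\big)\dd s+g(X_T)+e^\Phi\cdot X_T\Big].
\end{gather*}
\begin{description}
\item[(H3.1)] The matrices are bounded and progressive. The random functions $\ell,r,g$ are convex and suitably adapted. Their gradients are uniformly Lipschitz, and their values and gradients at $0$ are bounded. The function $r$ is uniformly strongly convex.
\end{description}
The Hamiltonian system is \eqref{fb} with
\begin{equation}\label{ham}
\begin{gathered}
b=Ax+G\alpha,\qquad\sigma^l=C_lx+D_l\alpha,\qquad f=A^\top y+\sum_lC_l^\top z^l+\nabla\ell(s,x),\\
\Phi=\nabla g,\qquad\alpha=(\nabla r)^{-1}\Big(-G^\top y-\sum_lD_l^\top z^l\Big).
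\end{gathered}
\end{equation}

\begin{lemma}\label{l:ham}
Under (H3.1), system \eqref{ham} satisfies (H2.2).
\end{lemma}

\begin{proof}
The functional $J$ is strongly convex on the Hilbert space of square integrable progressive controls. Its gradient is $\nabla r(\alpha)+G^\top Y+\sum_lD_l^\top Z^l$, where $(Y,Z)$ solves the backward equation along the state controlled by $\alpha$. So solutions of \eqref{fb} correspond to critical points of $J$, and there is exactly one.

For fixed $\alpha$ the gradient is Lipschitz in $(\xi,e)$, uniformly in $\alpha$ and $t$. By strong convexity the minimizer is Lipschitz in $(\xi,e)$. The standard SDE and BSDE estimates now give \eqref{L2}.
\end{proof}

\begin{theorem}\label{t:lq}
Assume (H3.1) with $\ell=\frac12Qx\cdot x$, $r=\frac12R\alpha\cdot\alpha$ and $g=\frac12Hx\cdot x$. Suppose that all the matrices are uniformly continuous in $\omega$, uniformly in time. Then for every $p>2$ the optimal pair satisfies
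\[
E\Big[\sup_s|X_s|^p+\Big(\int_t^T|\alpha_s|^2\dd s\Big)^{p/2}\Big]\le C_p\big(E|\xi|^p+\|e\|_p^p\big).
\]
\end{theorem}

\begin{proof}
Assumptions (H2.1)--(H2.3) and (H2.4)(b) hold, and $\Theta^{t,0}=0$.\linebreak[1] Apply \eqref{Lp1}.
\end{proof}

No smallness is imposed on $D_l$, and no continuity on $e$. The cross term and the linear control cost allowed in \cite[Section 3]{MY} are removed by completing the square in $\alpha$.

\section{The case of deterministic coefficients}\label{s:4}

In this section $e=0$, and we assume the following.
\begin{description}
\item[(H4.1)] The coefficients are deterministic, $\A$ is continuous in $t$, and $\sigma(t,x,y,0)$ is bounded. The function $\A(t,\cdot)$ is smooth, and each of its derivatives of positive order is bounded uniformly in $t$.
\end{description}
We say that a function is in $C^{j,1}$ if its derivatives of orders $1,\dots,j$ are bounded and Lipschitz. By Lemma \ref{l:frozen}, the function $u(t,x)=Y^{t,x}_t$ is deterministic and uniformly Lipschitz in $x$, and $Y_s^{t,\xi}=u(s,X_s^{t,\xi})$.

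\begin{theorem}\label{t:smooth}
Assume (H2.1), (H2.2) and (H4.1), and let $\Phi\in C^{j,1}$ with $j\ge1$. Then $u(t,\cdot)\in C^{j,1}$, uniformly in $t$. The equation
\begin{equation}\label{alg}
z=Du(t,x)\,\sigma(t,x,u(t,x),z)
\end{equation}
has a unique solution $z=\zeta(t,x)$. It is bounded and continuous, its spatial derivatives of orders $0,\dots,j-1$ are bounded and Lipschitz in $x$, and $Z^{t,x}_s=\zeta(s,X^{t,x}_s)$ almost everywhere.

If $j\ge2$, then $u\in C^{1,2}([0,T]\times\R^n)$ and
\begin{equation}\label{pde}
\partial_tu+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u)+Du\,b+f=0,\qquad u(T,\cdot)=\Phi,
\end{equation}
with the coefficients evaluated at $(t,x,u,\zeta)$. If $\Phi\in C^{j,1}$ for all $j$, the forward solutions form a flow of $C^\infty$ diffeomorphisms.
\end{theorem}

The hypotheses imply (H2.3) and (H2.4)(a), and they are in force in the next two lemmas. Write $\Pi=Du$, which exists by Lemma \ref{l:lin}.

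Both $u$ and $\Pi$ are continuous in $(t,x)$. To see this, let $(t_j,x_j)\to(t,x)$ and use the frozen equations, for which $Y_0=u(t,x)$ and $\dot Y_0=\Pi(t,x)v$. If $h$ solves the limiting equation, then $\|h_j-h\|\le c\|\bF_j(h)\|\to0$. Hence $M_j\to M$ in measure, and \eqref{cont} applies.

We also need a local form of \eqref{L2}. Suppose that $\Theta'$ satisfies the two differential equations of \eqref{fb} on $[t,r]$, with inhomogeneous terms $e_s$. Put $\mu=Y'_r-u(r,X_r')$. Continue $\Theta'$ after $r$ by $\Theta^{r,X'_r}+(0,\mu,0)$. The new inhomogeneous terms are bounded by $C|\mu|$. Therefore
\begin{equation}\label{loc}
\|\Theta'-\Theta^{t,X'_t}\|^2_{\mathcal S^2[t,r]}\le CE\Big[\int_t^r|e_s|^2\dd s+|Y'_r-u(r,X'_r)|^2\Big].
\end{equation}

\begin{lemma}\label{l:alg}
Equation \eqref{alg} has a unique solution $\zeta$. It is bounded and continuous, and $Z_s=\zeta(s,X_s)$ almost everywhere. At $(t,x,u,\zeta)$, the linear map $\mathrm{Id}-\Pi\sigma_z$ has a uniformly bounded inverse. Moreover,
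\begin{equation}\label{zlip}
|\zeta(t,x)-\zeta(t,x')|\le C\big(|x-x'|+|\Pi(t,x)-\Pi(t,x')|\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal G_{t,x}(z)=z-\Pi(t,x)\sigma(t,x,u(t,x),z)$. Fix $t<T$, $x$ and $z$, and let $(b_0,\sigma_0,f_0)=\A(t,x,u(t,x),z)$. On $[t,t+\delta]$ define $Z'=z$ and
\begin{align*}
X'_s&=x+b_0(s-t)+\sigma_0(B_s-B_t),\\
Y'_s&=u(t+\delta,x)-f_0(s-t)+z(B_s-B_t).
\end{align*}
By continuity of $\A$, $u$ and $\Pi$, the right side of \eqref{loc} is $C\delta|\mathcal G_{t,x}(z)|^2+o(\delta)$. This bounds $E\int_t^{t+\delta}|Z^{t,x}_s-z|^2\dd s$. Doing the same for a second value $z'$, we obtain
\begin{equation}\label{two}
|z-z'|\le C\big(|\mathcal G_{t,x}(z)|+|\mathcal G_{t,x}(z')|\big).
\end{equation}
By continuity this also holds at $t=T$. So $\mathcal G_{t,x}$ has at most one zero. Taking $z'=0$ shows that the zeros are uniformly bounded.

Next, $Z_s=\Pi(s,X_s)\sigma(s,\Theta_s)$ almost everywhere. This is the chain rule of \cite{GR}, and we recall the reason. In the Riemann sums for the covariation $[Y,B]$, split each increment of $Y$ as
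\[
\big[u(s_{i+1},X_{s_{i+1}})-u(s_{i+1},X_{s_i})\big]+\big[u(s_{i+1},X_{s_i})-u(s_i,X_{s_i})\big].
\]
The first part contributes $\int\Pi\sigma\dd s$ in the limit. The second gives a stochastic integral whose integrand tends to zero uniformly on almost every path.

The set of points at which $\mathcal G$ has a zero is closed, and it contains $(s,X_s^{t,x})$ for almost all $(s,\omega)$. Hence it is all of $[0,T]\times\R^n$. Now \eqref{two} gives
\[
|z-\zeta(t,x)|\le C|\mathcal G_{t,x}(z)|\qquad\text{for all }z .
\]
Taking $z=\zeta(t',x')$ proves continuity and \eqref{zlip}. Letting $z\to\zeta(t,x)$ gives the bound on the inverse.
\end{proof}

\begin{lemma}\label{l:lip}
The functions $\Pi$ and $\zeta$ are Lipschitz in $x$, uniformly in $t$.
\end{lemma}

\begin{proof}
Suppose that $\Pi(r,\cdot)$ is $\ell$-Lipschitz for some $\ell$, as it is for $r=T$. For $\eta>0$ define
\[
\Lambda_\eta=\sup_{(r-\delta)^+\le s\le r}\ \sup_{x,x'}\frac{|\Pi(s,x)-\Pi(s,x')|}{\eta+|x-x'|}.
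\]
This is finite because $\Pi$ is bounded.

Fix $t$ in this interval. Let $\Theta=\Theta^{t,x}$ and $\Theta'=\Theta^{t,x'}$, and let $\dot\Theta,\dot\Theta'$ be their derivatives in a unit direction $v$. Apply \eqref{loc} to $\Theta+\lambda\dot\Theta'$, divide by $\lambda^2$, and let $\lambda\to0$. Since $\dot Y'_r=\Pi(r,X'_r)\dot X'_r$ and $D\A$ is Lipschitz,
\begin{multline}\label{diff}
|(\Pi(t,x')-\Pi(t,x))v|^2\\
\le CE\Big[\int_t^r|\Theta'_s-\Theta_s|^2|\dot\Theta'_s|^2\dd s+\ell^2|X'_r-X_r|^2|\dot X'_r|^2\Big].
\end{multline}
By \eqref{zlip},
\[
|\Theta'_s-\Theta_s|\le C(1+\Lambda_\eta)\big(\eta+|X'_s-X_s|\big).
\]
Put $\mathcal E=\int_t^r|\dot\Theta'_s|^2\dd s$. Lemma \ref{l:key} gives $E\mathcal E\le\varepsilon(\delta)$. Theorem \ref{t:Lp} and Fatou's lemma give $\|\dot\Theta'\|_{\mathcal S^6}\le C$. Hence
\[
E\mathcal E^2\le(E\mathcal E)^{1/2}(E\mathcal E^3)^{1/2}\le C\varepsilon(\delta)^{1/2}.
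\]
Use the Cauchy--Schwarz inequality in \eqref{diff}, together with \eqref{Lp1} for $p=4$. We obtain
\[
\Lambda_\eta\le C\ell+C\varepsilon(\delta)^{1/8}(1+\Lambda_\eta),
\]
where $C$ does not depend on $r,\ell,\delta$ or $\eta$.

Fix $\delta$ with $C\varepsilon(\delta)^{1/8}\le\frac12$. Then $\Lambda_\eta\le2C\ell+1$, and we let $\eta\to0$. Finitely many such steps, starting from $r=T$, cover $[0,T]$. The assertion about $\zeta$ follows from \eqref{zlip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
The two lemmas prove the case $j=1$. For the higher derivatives, we show that $U=(u,\Pi)$ is the decoupling field of another equation satisfying (H4.1).

\emph{Step 1: the equation for $\Pi$.} Let $\nabla X,\nabla Y,\nabla Z$ be the derivatives in the initial value. Since $\zeta$ is Lipschitz, we have $|\nabla Z_sv|\le C|\nabla X_sv|$ for all $v$, almost everywhere. Multiplying $\nabla Z$ by the pseudoinverse of $\nabla X$, we get a bounded progressive $\Gamma$ with $\nabla Z=\Gamma\nabla X$.

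Thus $\nabla X$ solves a linear SDE with bounded coefficients and is invertible. Put $\Pi_s=\Pi(s,X_s)=\nabla Y_s(\nabla X_s)^{-1}$ and $\mathcal J=(\mathrm{Id},\Pi,\Gamma)$. It\^o's formula gives $\mathrm d\Pi_s=-F_s\dd s+\sum_lQ_s^l\dd B_s^l$, where
\begin{equation}\label{ric}
\begin{aligned}
Q&=(\mathrm{Id}-\Pi\sigma_z)\Gamma-\Pi(\sigma_x+\sigma_y\Pi),\\
F&=Df\,\mathcal J+\Pi\,Db\,\mathcal J+\sum_lQ^l\,D\sigma^l\mathcal J .
\end{aligned}
\end{equation}
In particular, $Q$ is bounded uniformly in the initial data.

\emph{Step 2: smooth coefficients.} Write $V=(y,\pi)$ for the values of $U$. Apply the implicit function theorem to $z=\pi\sigma(t,x,y,z)$. The bounds in Lemma \ref{l:alg} are uniform. So there is $\varrho>0$ such that, for $|V-U(t,x)|<4\varrho$, this equation has a unique solution $\mathfrak z(t,x,V)$ in a ball of fixed radius about $\zeta(t,x)$, and $\mathrm{Id}-\pi\sigma_z$ has a bounded inverse there. By local uniqueness, $\mathfrak z$ is continuous, and is smooth in $(x,V)$ with bounded derivatives.

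Since $U$ is Lipschitz in $x$, mollification in $x$ gives a continuous function $w$ with $|w-U|\le\varrho$ and with bounded spatial derivatives of every positive order. Choose a smooth compactly supported map $\chi$ with $|\chi|\le2\varrho$ and $\chi(V)=V$ for $|V|\le\varrho$. Set
\[
\tilde V=(\tilde y,\tilde\pi)=w(t,x)+\chi\big(V-w(t,x)\big).
\]
Then $|\tilde V-U(t,x)|\le3\varrho$, and $\tilde V=V$ when $V=U(t,x)$.

Let $\bar b,\bar\sigma,\bar f$ be $b,\sigma,f$ evaluated at $(t,x,\tilde y,\mathfrak z(t,x,\tilde V))$. Define $\bar F(t,x,V,Q)$ by \eqref{ric} at the same point, with $\tilde\pi$ in place of $\Pi$ and with $\Gamma$ eliminated by the first line. Cut $\bar F$ off smoothly for $|Q|$ beyond the bound of Step 1.

The FBSDE with forward coefficients $\bar b,\bar\sigma$, backward variable $V$ and generator $(\bar f,\bar F)$ satisfies (H2.1) and (H4.1). Its diffusion is bounded and does not depend on the integrand $(Z,Q)$. From each $(t,x)$ it has the solution $X^{t,x}$, $V_s=U(s,X^{t,x}_s)$.

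\emph{Step 3: induction.} Suppose that the $C^{j,1}$ assertion holds for all equations, in all dimensions, and let $\Phi\in C^{j+1,1}$. Consider the equation of Step 2 on $[(r-\delta_0)^+,r]$, with terminal function $U(r,\cdot)$. By Lemma \ref{l:short} it satisfies (H2.2), with $\delta_0$ independent of $r$. By uniqueness its decoupling field is $U$.

If $U(r,\cdot)\in C^{j,1}$, the induction hypothesis gives uniform $C^{j,1}$ bounds on this interval. Starting from $U(T,\cdot)=(\Phi,D\Phi)$, we cover $[0,T]$ in finitely many steps. Hence $u(t,\cdot)\in C^{j+1,1}$, uniformly in $t$. The regularity of $\zeta=\mathfrak z(t,x,U)$ follows.

\emph{Step 4: the PDE.} For $j\ge2$, interpolation shows that $D^2u$ is continuous in $(t,x)$. The backward equation gives
\begin{multline*}
u(t+\delta,x)-u(t,x)\\
=-E\big[u(t+\delta,X^{t,x}_{t+\delta})-u(t+\delta,x)\big]-E\int_t^{t+\delta}f(s,\Theta^{t,x}_s)\dd s .
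\end{multline*}
Apply It\^o's formula to $u(t+\delta,\cdot)$, divide by $\delta$, and let $\delta\to0$. The right time derivative exists and satisfies \eqref{pde}. It is continuous, so $u\in C^{1,2}$.

Finally, suppose that $\Phi\in C^{j,1}$ for all $j$. Then $X$ solves an SDE whose coefficients $(b,\sigma)(t,x,u,\zeta)$ have bounded derivatives of every positive order. Such an SDE generates a flow of smooth diffeomorphisms \cite{Ku}.
\end{proof}

\begin{corollary}\label{c:hjb}
For constant matrices $A,G,D_l$ and constant vectors $\gamma_l$, consider
\begin{gather*}
\mathrm dX=(AX+G\alpha^1)\dd s+\sum_l(\gamma_l+D_l\alpha^2)\dd B^l,\qquad X_t=x,\\
\mathcal V(t,x)=\inf_{\alpha^1,\alpha^2}E\Big[\int_t^T\big(\ell(X)+r_1(\alpha^1)+r_2(\alpha^2)\big)\dd s+g(X_T)\Big].
\end{gather*}
Let $\ell,g,r_1,r_2$ be deterministic, smooth and convex, with bounded derivatives of each order at least two. Let $r_1,r_2$ be strongly convex. Then $\mathcal V(t,\cdot)\in C^\infty$, and each of its derivatives of order at least two is bounded uniformly in $t$. The optimal controls are feedbacks that are smooth in $x$.
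\end{corollary}

\begin{proof}
The Hamiltonian system satisfies (H2.2) by Lemma \ref{l:ham}. Its diffusion depends only on $z$, so (H4.1) holds. The cost is jointly convex in the initial value and the control. Hence $u(t,x)$ is a subgradient of $\mathcal V(t,\cdot)$ at $x$. Since $u$ is continuous, $\nabla\mathcal V=u$. Now apply Theorem \ref{t:smooth} and \eqref{ham}.
\end{proof}

The Hamilton--Jacobi--Bellman equation of this problem is fully nonlinear, and it is degenerate everywhere when $d<n$. For such equations the general estimates of \cite{Kr} stop at bounded second derivatives.

\section{Extensions and limits of the main results}\label{s:5}

The setting of Fromm and Imkeller \cite{FI} does not assume (H2.2) on the whole interval. Theorem \ref{t:smooth} extends to it.

\begin{corollary}
Assume (H2.1) and (H4.1), and let $\Phi\in C^{j,1}$ with $j\ge1$. Let $u$ be deterministic and $\Lambda$-Lipschitz in $x$, with $u(T,\cdot)=\Phi$ and $L_\sigma\Lambda<1$. Suppose that from every $(t,x)$ equation \eqref{fb}, with $e=0$, has an $L^2$-solution satisfying $Y_s=u(s,X_s)$. Then the conclusions of Theorem \ref{t:smooth} hold. Estimates \eqref{Lp1}--\eqref{Lp3} hold with $e=0$ for all $p>2$.
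\end{corollary}

\begin{proof}
By Lemma \ref{l:short}, the equation with terminal function $u(r,\cdot)$ satisfies (H2.2) on $[(r-\delta_0)^+,r]$, with $\delta_0$ independent of $r$. Apply Theorem \ref{t:smooth} successively, starting from $r=T$. Then $u$ and $\zeta$ are Lipschitz in $x$, and $X$ solves a Lipschitz SDE. This gives the estimates.
\end{proof}

Example \ref{e:1} shows that continuity in $\omega$ cannot be omitted from Theorem \ref{t:Lp}. The next two examples have deterministic coefficients. We keep the notation of Example \ref{e:1} and take $b=f=0$.

\begin{example}[A Lipschitz terminal function is not enough]\label{e:2}
Let $n=m=2$ and $\psi(w)=E\operatorname{sgn}(w+B_1)$. Extend $\hat\kappa=\kappa\circ\psi^{-1}$ by zero outside $(-1,1)$. Choose $\chi\in C_c^\infty(\R)$ equal to the identity near $0$, and put
\[
\sigma(z)=\big(1,\ \hat\kappa(z_1)\chi(z_2)\big),\qquad\Phi(x)=\big(|x_1|,\ x_1x_2/|x|\big).
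\]
Then $\sigma$ is smooth and bounded, $L_\sigma=O(\varepsilon)$, and $\Phi$ is Lipschitz. For small $\varepsilon$, assumption (H2.2) holds by contraction.

The solution $\Theta^{0,0}$ has $X=(B,0)$ and $Z=(\psi(W),0)$. Add $\lambda(\mathsf X,\mathsf Y,\mathsf Z)$ to its second components. By dominated convergence, the result solves \eqref{fb} from $(0,\lambda)$ with $\|e\|=o(\lambda)$. By \eqref{L2},
\[
\lambda^{-1}\big(X^{0,(0,\lambda)}-X^{0,0}\big)\longrightarrow(0,\mathsf X),
\]
uniformly in time, in $L^2$. Fatou's lemma shows that \eqref{Lp1} fails for large $p$, even with $e=0$.
\end{example}

\begin{example}[Linear growth of the diffusion is not enough]\label{e:3}
Add to Example \ref{e:2} a forward coordinate $x_0$ with zero coefficients, and put $a=(1+x_0^2)^{1/2}$. Replace $\sigma(z)$ by $a\sigma(z/a)$, and replace $\Phi$ by a fixed mollification $\tilde\Phi$. All derivatives of positive order are now bounded, since $\sigma-(1,0)$ has compact support. The new coordinate is determined first, so (H2.2) again holds by contraction.

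For fixed $x_0$, the other components divided by $a$ solve the equation of Example \ref{e:2} with terminal function $\tilde\Phi(a\,\cdot)/a$. This function converges uniformly to $\Phi$ as $a\to\infty$. If \eqref{Lp1} held with $e=0$, it would pass to the limit by \eqref{L2} and Fatou's lemma. This contradicts Example \ref{e:2} for large $p$.
\end{example}

\section{Conclusion}\label{s:6}

For FBSDEs that are well posed in the sense of (H2.2) and satisfy (H2.1), (H2.3) and (H2.4), Yong's question has a positive answer for every $p>2$, whatever the size of $L_\sigma$. The reason is the non-concentration estimate \eqref{key}. For smooth deterministic coefficients with $\sigma$ bounded at $z=0$, the same estimate gives global classical solutions without ellipticity.

Two questions remain open here. We have not determined how $C_p$ grows with $p$. Also, when $\sigma$ grows linearly in $x$, Example \ref{e:3} rules out the uniform estimate \eqref{Lp1} in general, but we do not know whether the decoupling field must still be smooth.

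\end{document}
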